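# A sharp condition for the stable existence of the Alizadeh–Haeberly–Overton direction under random constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine where the Alizadeh–Haeberly–Overton direction exists stably for typical semidefinite programs of large order $n$. We assume that the constraint matrices are Gaussian, that their number is a fraction of $n(n+1)/2$ bounded away from 0 and 1, and that the eigenvalue ratio of $XS$ is bounded by an arbitrary constant. The answer is the sign of an explicit scalar $\delta(X,S)$, provided that $\delta$ is bounded away from zero. At a fixed point, with high probability, the Newton system stays nonsingular under perturbations of the constraints of a fixed relative size if $\delta>0$, and an arbitrarily small relative perturbation makes it singular if $\delta<0$. Simultaneously at all points, the scaled system has $O(1)$ small singular values in the first case and $\Omega(n^2)$ in the second.

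*Keywords:* Semidefinite programming; Primal-dual search directions; Random matrices; Phase transition

## 1. Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $U\bullet V\equiv\operatorname{Tr}UV$ and dimension $N\equiv n(n+1)/2$. Its positive semidefinite and positive definite cones are $\mathcal S^n_+$ and $\mathcal S^n_{++}$. Matrices $A_1,\dots,A_m\in\mathcal S^n$ define the map $AX\equiv(A_i\bullet X)_{i=1}^m$ and, with $b\in\mathbb R^m$ and $C\in\mathcal S^n$, the dual pair of semidefinite programs

$$\text{(P)}\quad\min\{C\bullet X: AX=b,\ X\in\mathcal S^n_+\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+S=C,\ S\in\mathcal S^n_+\}.$$

For $0<\gamma<1$, let $\mathcal N(\gamma)$ be the set of pairs $(X,S)\in\mathcal S^n_{++}\times\mathcal S^n_{++}$ such that

$$\|S^{1/2}XS^{1/2}-\nu I\|\le\gamma\nu\quad\text{for some }\nu>0 .$$

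Every positive definite pair belongs to one of these sets.

The linear system defining the Alizadeh–Haeberly–Overton (AHO) direction [1] can be singular at a positive definite pair. For surjective $A$, Shida, Shindoh and Kojima [13] rule this out when $XS+SX\in\mathcal S^n_+$, and Monteiro and Zanjácomo [12] rule it out on $\mathcal N(1/2)$. Both conditions imply the condition of Todd, Toh and Tütüncü [14], which requires a certain quadratic form on $\mathcal S^n$ to be positive definite. Tunçel and Wolkowicz [15] strengthen the conditions of [12,13], and the one in [12] is still used in recent work [11]. These conditions have to cover the worst possible constraints. They do not say where the direction breaks down for a typical problem.

This paper answers that question for Gaussian constraints, with $m/N$ bounded away from 0 and 1, on $\mathcal N(\gamma)$ for any fixed $\gamma<1$. For large $n$, the deciding quantity is the *trace* $\delta$ of the Todd–Toh–Tütüncü form, taken in a scaling that depends on $m/N$. We prove both sides of the transition, leaving out only an arbitrarily narrow window around $\delta=0$.

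One version of the result concerns a point chosen independently of $A$. A second holds at all points at once, and so covers iterates that depend on $A$, but it allows a bounded number of exceptional singular values. It also gives an iteration bound for solving the AHO system by GMRES that is logarithmic in the condition number and has no other dependence on $n$. Under a nondegeneracy assumption, the stable region contains $\mathcal N(\gamma)$ for every $\gamma<2\sqrt2/3\approx0.943$. No theorem valid for all constraints reaches this far.

The role of the trace is suggested by a result of Haagerup and Larsen [8]: the spectral radius of a product of two centered free operators is the product of their 2-norms (see also [10]). On the positive side we combine a Fock space factorization of the kind used by Lehner [9] with a theorem of Bandeira, Boedihardjo and van Handel [3]. The negative side also needs a resolvent estimate for the AHO operator that is uniform in the condition numbers of $X$ and $S$.

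We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $s_i(\cdot)$ denotes singular values. We put $[U,V]\equiv UV-VU$ and $L_U(V)\equiv UV+VU$. When $\mathcal S^n$ is the domain of an operator, we identify it isometrically with $\mathbb R^N$, and we write $\tau\equiv N^{-1}\operatorname{Tr}$ for the normalized trace of operators on it. The map $A$ is *Gaussian* if its $m\times N$ matrix has independent standard normal entries.

## 2. A sharp condition

With $\mu\equiv X\bullet S/n$ and a centering parameter $\sigma$, the AHO direction at $(X,S,y)$ solves

$$\begin{aligned}
L_S\Delta X+L_X\Delta S&=2\sigma\mu I-XS-SX,\\
A^T\Delta y+\Delta S&=C-A^Ty-S,\\
A\,\Delta X&=b-AX .
\end{aligned}\tag{1}$$

Put $q\equiv m/N$ and $p\equiv1-q$. For $\omega>0$ let

$$B\equiv X+\omega S,\qquad \Pi\equiv\omega L_B^{-1}L_S=\omega(\omega I+L_S^{-1}L_X)^{-1}.$$

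The operator $L_S^{-1}L_X$ is diagonalizable with positive eigenvalues. Hence the eigenvalues of $\Pi$ lie in $(0,1)$, and exactly one $\omega$ gives $\tau(\Pi)=p$. We always use this $\omega$, and define

$$\delta\equiv\frac{\tau(\Pi^T(I-\Pi))}{pq},\qquad \hat\delta\equiv\frac{\tau(\Pi(I-\Pi))}{pq}.\tag{2}$$

These numbers depend only on $X$, $S$ and $m$. They satisfy $\delta\le\hat\delta\le1$ and $\hat\delta>0$. As shown in Section 3, in an orthonormal eigenbasis of $B$ with eigenvalues $\beta_i$,

$$\delta=\frac{\omega}{pqN}\sum_{i,j=1}^n\frac{(1+1_{i=j})(XS)_{ii}+X_{ii}S_{jj}+X_{ij}S_{ij}}{(\beta_i+\beta_j)^2}.\tag{3}$$

The homogeneous version of the first equation of (1) is $\Pi\Delta X+(I-\Pi)\omega\Delta S=0$. Its solutions are

$$\Delta X=(I-\Pi)z,\qquad\omega\Delta S=-\Pi z,\qquad z\in\mathcal S^n.\tag{4}$$

The condition of [14], that $L_S^{-1}L_X$ be positive definite, says that the form $\varphi(z)\equiv\Pi z\bullet(I-\Pi)z$ is positive definite. The trace of $\varphi$ is $pqN\delta$.

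Let $P$ be the orthogonal projection onto $\ker A$. For surjective $A$, the other two homogeneous equations say that $P\Delta X=\Delta X$ and $P\Delta S=0$. In the unknown $p\Delta X+q\omega\Delta S$, system (1) therefore reduces to a system with operator

$$M\equiv p^{-1}\Pi P+q^{-1}(I-\Pi)(I-P).$$

In particular, (1) is nonsingular if and only if $M$ is.

At a fixed point, (1) is nonsingular for almost every $A$. Indeed, its determinant is a polynomial in $A$, and it is nonzero when the range of $A^T$ is spanned by $m$ independent eigenvectors of $\Pi$. The question is therefore whether the system is far from singular.

Fix $\theta\in(0,1/2]$, $\gamma\in(0,1)$ and $\delta_0\in(0,1]$, and assume throughout that $\theta\le q\le1-\theta$. The letters $c$ and $K$ denote positive constants that depend only on $\theta,\gamma,\delta_0$ and may change from line to line. Constants $c_\varepsilon$ may also depend on $\varepsilon$. The first two theorems hold for all $n$ that are large enough in terms of these parameters.

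**Theorem 2.1.** *Let $(X,S)\in\mathcal N(\gamma)$ be deterministic, let $A$ be Gaussian, and let $\varepsilon>0$.*

*(a) If $\delta\ge\delta_0$, then with probability at least $1-e^{-cN}$ we have $\|M^{-1}\|\le K$, and (1) is nonsingular for every constraint map $A'$ with $\|A'-A\|\le c\|A\|$. Moreover, $\tau(M^{-T}M^{-1})-1/\delta\to0$ in probability as $n\to\infty$.*

*(b) If $\delta\le-\delta_0$, then with probability at least $1-e^{-cN}$ there is a surjective $A'$ with $\|A'-A\|\le\varepsilon\|A\|$ for which (1) is singular.*

**Theorem 2.2.** *Let $A$ be Gaussian and let $\varepsilon>0$. With probability at least $1-e^{-N}$, the following hold simultaneously for all $(X,S)\in\mathcal N(\gamma)$.*

*(a) If $\delta\ge\delta_0$, then at most $K$ singular values of $M$ are smaller than $c$. If in addition $M$ is nonsingular, then GMRES applied to $M$ reduces any residual by the factor $\eta\in(0,1/2)$ within $K\log((1+\|M^{-1}\|)/\eta)$ steps.*

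*(b) If $\delta\le-\delta_0$, then at least $c_\varepsilon N$ singular values of $M$ are at most $\varepsilon$.*

Given $\omega$, an eigendecomposition of $B$ and a one-time factorization of $AA^T$, multiplication by $M$ takes $O(n^4)$ operations, which is the size of the data. Forming and factoring the Schur complement of (1) in the usual way takes order $n^6$.

**Theorem 2.3.** *If $\gamma<2\sqrt2/3$, then every $(X,S)\in\mathcal N(\gamma)$ satisfies*

$$\delta\ge\frac12\Big(3-\frac1{\sqrt{1-\gamma^2}}\Big)\hat\delta-\frac Kn .$$

For such $\gamma$, parts (a) of the first two theorems thus apply wherever $\hat\delta$ is bounded away from zero. This nondegeneracy assumption says that the eigenvalues of $\Pi$ do not concentrate at 0 and 1. It holds, for example, when $X$ and $S$ have bounded condition numbers.

## 3. Preliminary estimates

Replacing $S$ by $\omega S$ changes neither $\Pi$ nor membership in $\mathcal N(\gamma)$, so we assume from now on that $\omega=1$. Let $\lambda$ be the smallest eigenvalue of $XS$, and put

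$$\kappa\equiv\sqrt{(1+\gamma)/(1-\gamma)},\qquad\alpha\equiv(\kappa-1)\sqrt\lambda,\qquad\Lambda\equiv\lambda\,\tau(L_B^{-2}).$$

**Lemma 3.1.** *Let $(X,S)\in\mathcal N(\gamma)$. Then $\|B^{-1}S\|\le K$ and $\|\Pi\|\le K$. If $\zeta\in\mathbb C$ is at distance $d>0$ from $[0,1]$, then $\|(\zeta I-\Pi)^{-1}\|\le d^{-1}+Kd^{-2}$. Furthermore,*

$$pq(\hat\delta-\delta)\le\tfrac12(\kappa-1)^2\Lambda,\qquad pq\,\hat\delta\ge4\Lambda.\tag{5}$$

*In particular, $\delta\le-\delta_0$ implies $\hat\delta\ge c$.*

**Proof.** The singular values of $J\equiv X^{1/2}S^{1/2}$ lie in $[\sqrt\lambda,\kappa\sqrt\lambda]$. Hence

$$XS-\kappa\lambda I=X^{1/2}(J-\kappa\lambda J^{-T})S^{1/2},\qquad\|J-\kappa\lambda J^{-T}\|\le\alpha.\tag{6}$$

For $w\in\mathbb C^n$ this gives

$$|w^*[X,S]w|=2|\operatorname{Im}w^*XSw|\le2\alpha(w^*Xw)^{1/2}(w^*Sw)^{1/2}\le\alpha\,w^*Bw.$$

Also $X\succeq\lambda S^{-1}$, so $B\succeq2\sqrt\lambda I$. Recall that $L_U$ is the restriction of $U\otimes I+I\otimes U$ to $\mathcal S^n$. Thus, whether $(E,F)$ stands for $(S,X)$ or for $(L_S,L_X)$, the sum $D\equiv E+F$ satisfies

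$$D\succeq2\sqrt\lambda I,\qquad\pm i[E,F]\preceq\alpha D.$$

The symmetric operator $Z\equiv D^{-1/2}ED^{-1/2}$ has spectrum in $[0,1]$, and $[Z,D]=D^{-1/2}[E,F]D^{-1/2}$ has norm at most $\alpha$. The commutator $Y\equiv[Z,D^{1/2}]$ solves the Lyapunov equation $D^{1/2}Y+YD^{1/2}=[Z,D]$. Therefore $\|Y\|\le\alpha\|D^{-1/2}\|/2$, and so $\|D^{-1/2}\|\|Y\|\le(\kappa-1)/4$. With $R\equiv(\zeta I-Z)^{-1}$, the three norm bounds follow from

$$D^{-1}E=Z+D^{-1/2}Y,\qquad(\zeta I-D^{-1}E)^{-1}=R+D^{-1/2}RYR.$$

Now let $(E,F)=(L_S,L_X)$. We have $pq(\hat\delta-\delta)=\|\Pi-\Pi^T\|_F^2/(2N)$ and $\Pi-\Pi^T=D^{-1/2}[Z,D]D^{-1/2}$. Hölder's inequality gives the first part of (5). Next, $F\succeq\lambda L_{S^{-1}}\succeq4\lambda E^{-1}$, so

$$pq\,\hat\delta=\tau(D^{-1}ED^{-1}F)\ge\frac{4\lambda}N\|E^{1/2}D^{-1}E^{-1/2}\|_F^2\ge4\lambda\,\tau(D^{-2}).$$

This proves (5), which implies $\delta\ge(1-(\kappa-1)^2/8)\hat\delta$ and hence the last assertion. □

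**Proof of (3) and of Theorem 2.3.** Let $\rho\equiv e^{-sB}$. Then $L_B^{-2}(U)=\int_0^\infty s\,\rho U\rho\,ds$. The operator $U\mapsto VUW^T+WUV^T$ on $\mathcal S^n$ has trace $\operatorname{Tr}V\operatorname{Tr}W+\operatorname{Tr}VW$. Since $pqN\delta=\operatorname{Tr}(L_B^{-2}L_XL_S)$, we obtain

$$pqN\delta=\int_0^\infty s\big[\operatorname{Tr}\rho\,\operatorname{Tr}(\rho XS)+\operatorname{Tr}(\rho X)\operatorname{Tr}(\rho S)+\operatorname{Tr}(\rho^2XS)+\operatorname{Tr}(\rho X\rho S)\big]ds .$$

Evaluating the integral gives (3).

The fourth term in the bracket is nonnegative. The third contributes $\frac14\operatorname{Tr}(B^{-1}XSB^{-1})$, which is at least $-Kn$ by Lemma 3.1. Put $h\equiv(\operatorname{Tr}(\rho X)\operatorname{Tr}(\rho S))^{1/2}$ and $\chi\equiv4\kappa-(\kappa-1)^2$. By (6) and the Cauchy–Schwarz inequality, the first two terms add up to at least

$$\kappa\lambda(\operatorname{Tr}\rho)^2-\alpha h\operatorname{Tr}\rho+h^2\ge\tfrac14\chi\lambda(\operatorname{Tr}\rho)^2 .$$

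The assumption $\gamma<2\sqrt2/3$ means that $\chi>0$. Moreover,

$$\lambda\int_0^\infty s(\operatorname{Tr}\rho)^2ds=\lambda\sum_{i,j}(\beta_i+\beta_j)^{-2}\ge2N\Lambda-\frac n{16}.$$

Hence $pq\delta\ge\chi\Lambda/2-K/n$. Eliminating $\Lambda$ with the first part of (5) gives $4\kappa\delta\ge\chi\hat\delta-K/n$. Finally, $\chi/(4\kappa)=(3-(1-\gamma^2)^{-1/2})/2$. □

Although $\Pi$ has $N^2$ entries, it ranges over a set of metric entropy $O(N)$.

**Lemma 3.2.** *Let $0<\eta<1$. The operators $\Pi$ arising from any given subset of $\mathcal N(\gamma)$ contain an $\eta$-net, in operator norm, with at most $(K/\eta)^{3n^2}$ elements.*

**Proof.** Write $B=O\operatorname{diag}(\beta)O^T$ with $O$ orthogonal. Put $Y\equiv O^TB^{-1}SO$ and $w_{ij}\equiv\beta_i/(\beta_i+\beta_j)$. In the basis $O$,

$$(\Pi U)_{ij}=w_{ij}(YU)_{ij}+w_{ji}(YU)_{ji}.$$

Measure $O$ and $Y$ in operator norm and $w$ in the entrywise maximum norm. By Lemma 3.1, the triples $(O,Y,w)$ lie in a ball of radius $K$ in a normed space of dimension $3n^2$, and $\Pi$ is a $K$-Lipschitz function of the triple. The usual volume bound for nets completes the proof. □

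We use two standard facts.

**(F1)** With probability at least $1-2e^{-s^2/2}$, the singular values of a $j\times l$ standard Gaussian matrix with $j\ge l$ are all within $\sqrt l+s$ of $\sqrt j$ [7]. In particular, those of $G\equiv N^{-1/2}A$ lie in $[c,K]$ with probability at least $1-e^{-cN}$.

**(F2)** The projection $P$ is uniformly distributed. Thus, by concentration on $SO(N)$ [2, Section 4.4], a function of $P$ that is $K$-Lipschitz in the Frobenius norm deviates from its median by more than $s$ with probability at most $Ke^{-cNs^2}$.

For $t\in\mathbb C$ with $|t|\le2$, define

$$T\equiv\frac{(\Pi-pI)(P-pI)}{pq},\qquad\Phi_t\equiv I+\frac tp(\Pi-pI),\qquad\Psi_t\equiv I-\frac tq(\Pi-pI),$$

$$H_t\equiv\begin{bmatrix}\Phi_t&\Psi_tG^T\\G&0\end{bmatrix}.$$

Then $I+tT=\Phi_tP+\Psi_t(I-P)$ and $M=I+T$. By (2) and $\tau(\Pi)=p$,

$$p\Phi_t+q\Psi_t=I,\qquad\tau(\Psi_t)=1,\qquad q\,\tau(\Psi_t^*\Psi_t)=q+p|t|^2(1-\delta).\tag{7}$$

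**Lemma 3.3.** *If the singular values of $G$ lie in $[c,K]$, then the ordered singular values of $H_t$ and of $\operatorname{diag}(I+tT,I_m)$ agree up to constant factors.*

**Proof.** The map $(x,y)\mapsto(z,w)\equiv(Px+G^Ty,Gx)$ and its inverse have bounded norms, and

$$H_t(x,y)=\big((I+tT)z+\Phi_tG^T(GG^T)^{-1}w,\ w\big).$$

A block row operation of bounded norm removes the term in $w$ from the first component. □

## 4. The case $\delta>0$

We need the following result from [3, Section 2].

**(F3)** Let $Y=Y_0+\sum_{i\ge1}g_iY_i$, where the $Y_i$ are Hermitian of order $d$ and the $g_i$ are independent standard normal variables. Let $Y_{\rm free}\equiv Y_0\otimes1+\sum_{i\ge1}Y_i\otimes(\ell_i+\ell_i^*)$, where the $\ell_i$ are the creation operators on a full Fock space, so that $\ell_i^*\ell_j=1_{i=j}$. Put

$$\sigma_Y\equiv\Big\|\sum_{i\ge1}Y_i^2\Big\|^{1/2},\qquad v_Y\equiv\max_{\|x\|=1}\Big\|\sum_{i\ge1}x_iY_i\Big\|_F .$$

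Then, with probability at least $1-e^{-s^2}$, every eigenvalue of $Y$ is within $K_0((\sigma_Yv_Y)^{1/2}(\log d)^{3/4}+v_Ys)$ of the spectrum of $Y_{\rm free}$. Here $K_0$ is a universal constant.

**Lemma 4.1.** *Fix $(X,S)\in\mathcal N(\gamma)$ with $\delta\ge\delta_0$, and let $r\equiv(1-\delta_0/2)^{1/2}$. With probability at least $1-e^{-cN}$, we have $\|T^j\|\le Kr^j$ for all $j\ge0$.*

**Proof.** Fix $t$ with $|t|\le1/r$. The free version of $G$ is $\sqrt q\,u+v^*$, where

$$u\equiv m^{-1/2}\sum_{a,j}e_ae_j^T\otimes\ell_{aj},\qquad v\equiv N^{-1/2}\sum_{a,j}e_je_a^T\otimes\ell_{aj},$$

with $1\le a\le m$ and $1\le j\le N$. For every $N\times N$ matrix $Z$,

$$u^*u=I,\qquad v^*Zv=\tau(Z)I.\tag{8}$$

By (7) and (8), the free version of $H_t$ factors as

$$\begin{bmatrix}\Phi_t&\Psi_t(\sqrt q\,u^*+v)\\\sqrt q\,u+v^*&0\end{bmatrix}
=\begin{bmatrix}I/p&\sqrt q\,\Psi_tu^*\\v^*&-pI\end{bmatrix}
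\begin{bmatrix}pI&0\\0&-I/p\end{bmatrix}
\begin{bmatrix}I/p&\Psi_tv\\\sqrt q\,u&-pI\end{bmatrix}.$$

The Schur complements of the block $I/p$ in the two outer factors are

$$-p(I+\sqrt q\,v^*\Psi_tu^*)\qquad\text{and}\qquad-p(I+\sqrt q\,u\Psi_tv).$$

By (7) and (8), each of the two operators added to $I$ has squared norm

$$q\,\tau(\Psi_t^*\Psi_t)\le q+p(1-\delta_0)/r^2\le1-c.$$

The free version of $H_t$ therefore has an inverse of norm at most $K$.

Apply (F3) to $Y=\begin{bmatrix}0&H_t\\H_t^*&0\end{bmatrix}$, for which $\sigma_Y\le K$ and $v_Y\le KN^{-1/2}$. Take $s$ to be a small multiple of $\sqrt N$. With (F1) and Lemma 3.3, this gives $\|(I+tT)^{-1}\|\le K$ with probability at least $1-e^{-cN}$.

Since $\|T\|\le K$, a union bound over a grid of bounded size extends this estimate to the whole disc $|t|\le1/r$. Cauchy's estimate for the Taylor coefficients of $(I+tT)^{-1}$ proves the lemma. □

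**Proof of Theorem 2.1(a).** Lemma 4.1 gives $M^{-1}=\sum_j(-T)^j$ and $\|M^{-1}\|\le K$. By (F1), a small relative perturbation of $A$ preserves surjectivity and changes $P$, and hence $M$, by a proportionally small amount. This proves the first assertion.

For the second, pass to any subsequence along which $q$ and the mixed moments of $\Pi$ and $\Pi^T$ converge. A uniformly distributed projection is asymptotically free from bounded deterministic matrices [6]. The two factors of $T$ have trace zero, and their normalized squared Frobenius norms are $pq(1-\delta)$ and $pq$. Freeness and (F2) therefore give

$$\tau((T^i)^TT^j)-1_{i=j}(1-\delta)^j\to0$$

in probability. The geometric bound of Lemma 4.1 allows us to sum over $i$ and $j$, and $\sum_j(1-\delta)^j=1/\delta$. □

**Proof of Theorem 2.2(a).** Choose an even constant $k$ for which the bound of Lemma 4.1 gives $\|T^k\|\le1/8$. For fixed $\Pi$ with $\delta\ge\delta_0$, put

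$$f(P)\equiv\Big(\sum_i\big(s_i(T^k)-\tfrac18\big)_+^2\Big)^{1/2}.$$

This function has median zero, and it is $K$-Lipschitz by Mirsky's inequality for singular values. By (F2), $f>s$ has probability at most $Ke^{-cNs^2}$.

Lemma 3.2 gives a net of at most $e^{KN}$ such operators $\Pi$, fine enough that passing to the nearest net point changes $T^k$ by at most $1/4$ in norm. For a sufficiently large constant $s$, we have $f\le s$ on the whole net with probability at least $1-e^{-N}/2$. On this event, at every point with $\delta\ge\delta_0$, at most $64s^2$ singular values of $T^k$ exceed $1/2$. Hence

$$T^k=W+R_1R_2^T,\qquad\|W\|\le1/2,$$

where $R_1$ and $R_2$ have at most $K$ columns and norm at most $K$. If $R_2^Tz=0$, then

$$\tfrac12\|z\|\le\|(I-T^k)z\|=\Big\|\sum_{j<k}(-T)^jMz\Big\|\le K\|Mz\|.$$

This proves the assertion about singular values.

For GMRES we treat the outlying eigenvalues separately, as in [5]. Fix $(3/4)^{1/k}<r_1<r_2<1$, and consider

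$$d(\zeta)\equiv\det\big(I-R_2^T(\zeta^kI-W)^{-1}R_1\big)=\frac{\det(\zeta^kI-T^k)}{\det(\zeta^kI-W)}.$$

On $|\zeta|^k>3/4$ this function is holomorphic and bounded by $K$, and $d(\infty)=1$. The functions with these properties form a compact family, none of whose members vanishes identically. By compactness and Rouché's theorem, there is a circle $\Gamma$ centered at 0, with radius in $[r_1,r_2]$, on which $|d|\ge c$ and outside which $d$ has at most $K$ zeros.

The Woodbury formula and Cramer's rule bound $(\zeta^kI-T^k)^{-1}$ on $\Gamma$, so $\|(\zeta I-T)^{-1}\|\le K$ there. Let $\zeta_1,\dots,\zeta_l$ be the eigenvalues of $T$ outside $\Gamma$, with multiplicity. They are zeros of $d$, so $l\le K$. They also satisfy $|1+\zeta_i|\ge\|M^{-1}\|^{-1}$. Define

$$f_j(\zeta)\equiv(-\zeta)^j\prod_{i=1}^l\frac{\zeta_i-\zeta}{\zeta_i+1}.$$

Then $f_j(-1)=1$, and $f_j(\zeta)(\zeta I-T)^{-1}$ has no finite poles outside $\Gamma$. Cauchy's formula on $\Gamma$ gives

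$$\|f_j(T)\|\le Kr_2^j(1+\|M^{-1}\|)^K.$$

Since $M=I+T$, the relative GMRES residual after $j+l$ steps is at most $\|f_j(T)\|$. □

## 5. The case $\delta<0$

When $\delta<0$, the factorization in Lemma 4.1 no longer proves invertibility. The next lemma shows that invertibility does fail in the limit.

**Lemma 5.1.** *Let $\varepsilon>0$. For large $n$ and every fixed $(X,S)\in\mathcal N(\gamma)$ with $\delta\le-\delta_0$, the expected number of singular values of $H_1$ in $[0,\varepsilon]$ is at least $c_\varepsilon N$.*

**Proof.** Denote this random number of singular values by $d_\varepsilon$. If the lemma is false, there is a sequence of instances with $n\to\infty$ and $\mathbb E\,d_\varepsilon=o(N)$.

*Step 1: the limit of $\Pi$.* Take limits along a free ultrafilter. Let $\mathcal M$ be the tracial ultraproduct of the algebras of complex $N\times N$ matrices. It is a $\mathrm{II}_1$ factor with trace $\tau$. We keep the symbols $p,q,\delta,\Pi$ for the limits, and put $\Phi\equiv\Pi/p$ and $\Psi\equiv(I-\Pi)/q$.

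Let $\varrho$ be the limit of the eigenvalue distributions of $\Pi$. By Lemma 3.1,

$$\int x\,d\varrho=p,\qquad\int x(1-x)\,d\varrho>0.\tag{9}$$

The uniform resolvent bound in that lemma shows that $\Pi\in\mathcal M$ has spectrum in $[0,1]$, and that $\tau((\zeta I-\Pi)^{-1})=\int(\zeta-x)^{-1}d\varrho$ for $\zeta\notin[0,1]$. The left side is holomorphic off the spectrum of $\Pi$. By Stieltjes inversion, $\varrho$ is therefore supported on that spectrum. Consequently,

$$\tau(f(\Pi))=\int f\,d\varrho\tag{10}$$

for every rational $f$ without poles in the spectrum of $\Pi$.

*Step 2: the limit of $H_1$ is invertible.* Put

$$\mathcal E\equiv L^2(\mathcal M,\tau),\qquad\mathcal H_1\equiv\bigoplus_{j\ge1}\mathcal E^{\otimes j},\qquad\mathcal H_2\equiv\mathbb C\Omega\oplus\mathcal H_1,$$

where the unit vector $\Omega$ is the empty tensor. Let $\mathcal M$ act on $\mathcal H_1$ by left multiplication on the first factor. Let $u:\mathcal H_1\to\mathcal H_2$ be the inclusion, and define $v:\mathcal H_2\to\mathcal H_1$ by $v\xi\equiv I\otimes\xi$. These operators satisfy (8). On $\mathcal H\equiv\mathcal H_1\oplus\mathcal H_2$, define

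$$H\equiv\begin{bmatrix}\Phi&\Psi\mathcal G^*\\\mathcal G&0\end{bmatrix},\qquad\mathcal G\equiv\sqrt q\,u+v^*.$$

For bounded deterministic sequences $Z_1,\dots,Z_j$, we have

$$\lim\frac1m\mathbb E\operatorname{Tr}(GZ_1G^T\cdots GZ_jG^T)=\langle\mathcal GZ_1\mathcal G^*\cdots\mathcal GZ_j\mathcal G^*\Omega,\Omega\rangle.\tag{11}$$

This is the asymptotic freeness of Gaussian and deterministic matrices [2, Section 5.4]. In Wick's formula for the left side only noncrossing pairings survive, and they are evaluated by the rules $GZG^T\to\tau(Z)I$ and $G^TG\to qI$. By (8), the right side is the same sum.

Let $F:\mathbb C^m\to\mathbb C^N\oplus\mathbb C^m$ have blocks that are polynomials in $G$, $G^T$ and such sequences. Let $\mathcal F$ be the corresponding expression in $\mathcal G$ and $\mathcal G^*$. We have

$$\|H_1F\|_F^2\ge\varepsilon^2\big(\|F\|_F^2-d_\varepsilon\|F\|^2\big).$$

Since $d_\varepsilon\le2N$ and $\|F\|$ has bounded moments, $\mathbb E(d_\varepsilon\|F\|^2)=o(N)$. Thus (11) gives $\|H\mathcal F\Omega\|\ge\varepsilon\|\mathcal F\Omega\|$. The vectors $\mathcal F\Omega$ are dense in $\mathcal H$, by induction on tensor length. So $H$ is bounded below. The same argument applies to $H^*$, and hence $H$ is invertible.

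*Step 3: a recursion.* Splitting off the last tensor factor gives

$$\mathcal H=(\mathcal E\oplus\mathbb C\Omega)\oplus(\mathcal H\otimes\mathcal E).$$

The compression of $H$ to $\mathcal H\otimes\mathcal E$ is $H\otimes I$. Its compression to $\mathcal E\oplus\mathbb C\Omega$ is $(x,y)\mapsto(\Phi x+y\Psi,\tau(x))$. The off-diagonal blocks are

$$(x,y)\mapsto\sqrt q\,\Omega\otimes x,\qquad\xi\otimes x\mapsto\big(\sqrt q\,\langle\xi,\Omega\rangle\Psi x,\ 0\big).$$

Put $\xi_0\equiv H^{-1}\Omega$ and $g\equiv\langle\xi_0,\Omega\rangle$. Since $H$ and $H\otimes I$ are invertible, so is the Schur complement

$$(x,y)\mapsto(Dx+y\Psi,\ \tau(x)),\qquad D\equiv\Phi-qg\Psi.$$

Thus $D$ is bounded below on the hyperplane $\tau(x)=0$. For every nonzero projection $e\in\mathcal M$, the space $e\mathcal E$ is infinite-dimensional and so meets this hyperplane nontrivially. It follows that $D^*D$ has no spectrum near zero. Since $\mathcal M$ is finite, $D$ is invertible.

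Write $\xi_0=(x_0,g,\xi')$ in the decomposition above. The last block row of $H\xi_0=\Omega$ gives $\xi'=-\sqrt q\,\xi_0\otimes x_0$. The other rows then give $Dx_0+g\Psi=0$ and $\tau(x_0)=1$. Since $x_0\ne0$, we have $\|\xi'\|<\|\xi_0\|$, that is, $q\|x_0\|^2<1$.

Set $\eta\equiv-pg$ and $w\equiv qx_0$. Then $pD=\Pi+\eta(I-\Pi)$ is invertible, and we have shown that

$$w=f(\Pi),\quad f(x)\equiv\frac{\eta(1-x)}{x+\eta(1-x)},\qquad\tau(w)=q,\qquad\tau(w^*w)<q.\tag{12}$$

*Step 4: no $\eta\in\mathbb C$ satisfies (12).* If $\eta$ is real and $\eta\le0$, then $f(1-f)\le0$ on the support of $\varrho$. By (10),

$$\tau(w^*w)\ge|\tau(w^2)|=\int f^2d\varrho\ge\int f\,d\varrho=q,$$

which contradicts (12). Otherwise, (9), (10) and (12) give

$$0=\int\big(f(x)-(1-x)\big)d\varrho=(\eta-1)\int\frac{x(1-x)}{x+\eta(1-x)}\,d\varrho .$$

The denominators lie on the segment from $1$ to $\eta$, which is contained in an open half-plane whose boundary passes through 0. By (9) the last integral is nonzero, so $\eta=1$. Then $w=I-\Pi$ and $\tau(w^*w)=q-pq\delta>q$, which again contradicts (12). □

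**Proof of Theorem 2.2(b).** We may assume $\varepsilon<1$. For fixed $\Pi$ with $\delta\le-\delta_0$, the function

$$f(P)\equiv\Big(\sum_i\big(\varepsilon/2-s_i(M)\big)_+^2\Big)^{1/2}$$

is $K$-Lipschitz. Lemma 5.1, applied with a small multiple of $\varepsilon$, together with Lemma 3.3 and (F1), gives $\mathbb Ef^2\ge c_\varepsilon N$. By (F2), the median of $f$ is at least $c_\varepsilon\sqrt N$, and $f^2\ge c_\varepsilon N$ with probability at least $1-Ke^{-c_\varepsilon N^2}$. In that event at least $c_\varepsilon N$ singular values of $M$ are below $\varepsilon/2$.

Take a net from Lemma 3.2 fine enough that passing to the nearest net point changes $M$ by at most $\varepsilon/2$. It has at most $(K/\varepsilon)^{6N}$ elements. For large $n$, a union bound proves (b) with failure probability at most $e^{-N}/2$. □

**Proof of Theorem 2.1(b).** We first show that, with probability at least $1-e^{-cN}$,

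$$\|\Pi x\|\ge c\|x\|\quad(x\in\ker A),\qquad\|(I-\Pi)s\|\ge c\|s\|\quad(s\in\operatorname{range}A^T).\tag{13}$$

By Lemma 3.1, $pq\hat\delta\ge4a$ for a constant $a>0$. Average the inequality $1_{t\ge a}\ge t+t(1-t)-2a$, valid on $[0,1]$, over the eigenvalues of $\Pi$. This shows that at least $(p+2a)N$ of them are at least $a$.

By Weyl's inequality, the product of the $\lceil(p+2a)N\rceil$ largest singular values of $\Pi$ is then at least $a^N$. Since $\|\Pi\|\le K$, at least $(p+a)N$ singular values are at least $c$. Hence $\|\Pi x\|\ge c\|P_1x\|$ for a deterministic orthogonal projection $P_1$ of rank at least $(p+a)N$.

The space $\ker A$ is distributed as the range of an $N\times pN$ Gaussian matrix $V$. Applying (F1) to $V$ and $P_1V$ proves the first part of (13). The second part follows in the same way, with $I-\Pi$ and $q$ in place of $\Pi$ and $p$.

Let $\eta>0$ be small. By Theorem 2.2(b), with probability at least $1-e^{-N}$ there is a unit vector $w$ with $\|Mw\|\le\eta$. Put $x\equiv Pw/p$ and $s\equiv(I-P)w/q$, so that $\Pi x+(I-\Pi)s=Mw$. By (13), both $\|x\|$ and $\|s\|$ lie in $[c,K]$ when $\eta$ is small enough. For $z\equiv x-s$ we have

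$$(I-\Pi)z=x-Mw,\qquad-\Pi z=s-Mw.$$

As $x\bullet s=0$, it follows that $|\varphi(z)|\le K\eta$.

There are unit vectors $z_\pm$ with $\pm\varphi(z_\pm)\ge c$. The vector $z_-$ exists because $\delta\le-\delta_0$, and $z_+$ can be taken to be an eigenvector of $\Pi$ because $\hat\delta\ge c$. Choose the one on which $\varphi$ has the sign opposite to $\varphi(z)$, and orient it so that the cross term does not have the sign of $\varphi(z)$. Moving from $z$ along this vector, we reach $z'$ with $\varphi(z')=0$ and $\|z'-z\|\le K\sqrt\eta$.

The vectors $x'\equiv(I-\Pi)z'$ and $s'\equiv-\Pi z'$ are orthogonal and within $K\sqrt\eta$ of $x$ and $s$. So there is an orthogonal operator $O$, with $\|O-I\|\le K\sqrt\eta$, that maps the directions of $x,s$ to those of $x',s'$. For $A'\equiv AO^T$ we have $x'\in\ker A'$ and $s'\in\operatorname{range}A'^T$. By (4), system (1) is singular for $A'$. It remains to take $K\sqrt\eta\le\varepsilon$. □

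## 6. Sparse constraints and two examples

At a fixed point, the transition in the smallest singular value does not require Gaussian entries.

**Corollary 6.1.** *Let the entries of $A$ be independent, with mean 0, variance 1 and absolute value bounded by $o(\sqrt N/\log^2N)$. Let $(X,S)\in\mathcal N(\gamma)$ be deterministic. As $n\to\infty$, the smallest singular value of $M$ is at least $c$ with probability tending to 1 if $\delta\ge\delta_0$, and tends to 0 in probability if $\delta\le-\delta_0$.*

**Proof.** We use the following result of Brailovskaya and van Handel [4, Section 2]. Let a Hermitian matrix of order $d$ be a deterministic matrix plus a sum of independent centered Hermitian matrices of norm at most $R$. Let $Y$ be the Gaussian matrix with the same mean and covariance. With probability at least $1-de^{-s}$, the Hausdorff distance between their spectra is at most

$$K_0\big(v_Ys^{1/2}+R^{1/3}\sigma_Y^{2/3}s^{2/3}+Rs\big).$$

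Apply this to the Hermitian dilations of $H_0$ and $H_1$, with $R=o(\log^{-2}N)$ and $s=2\log N$. The distance is then $o(1)$. The statement for $H_0$ shows that the singular values of $G$ lie in $[c,K]$ with probability tending to 1. The statement for $H_1$ and Lemma 3.3 then transfer the bounds on the smallest singular value from Theorems 2.1(a) and 2.2(b). □

The corollary covers sparse constraint matrices with, for instance, about $\log^5n$ nonzero entries each.

We close with two examples. Let $n$ be divisible by 4, let $m=N/2$, and put

$$X=I_{n/2}\otimes\begin{bmatrix}a&h\\h&d\end{bmatrix},\qquad S=I_{n/2}\otimes\begin{bmatrix}a&-h\\-h&d\end{bmatrix}.$$

An orthogonal similarity interchanges $X$ and $S$, so $\omega=1$. Formula (3) gives

$$\delta=1-\frac{h^2}2\Big(\frac1{4a^2}+\frac1{4d^2}+\frac2{(a+d)^2}\Big)+O(1/n).$$

First let $(a,h,d)=(3,4,7)$. The eigenvalues of $XS$ are 1 and 25, so $(X,S)\in\mathcal N(12/13)$, and $12/13<2\sqrt2/3$. Here $\delta$ tends to about $0.577$, so the AHO direction exists stably for typical constraints. The worst constraints behave very differently. For the $2\times2$ blocks, $L_XU\bullet L_SU$ equals $-56$ at $U=\operatorname{diag}(5,1)$ and is positive at $U=I$. This form is congruent to $\varphi$, so $\varphi(z_0)=0$ for some nonzero $z_0\in\mathcal S^2$. As $z$ ranges over $\mathcal S^{n/2}\otimes z_0$, the two vectors in (4) range over mutually orthogonal subspaces of dimension $n(n+2)/8$. If $\ker A$ contains the first and is orthogonal to the second, then (1) has nullity at least $n(n+2)/8$.

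Next let $(a,h,d)=(1,3,17)$. Then $(X,S)\in\mathcal N(12\sqrt2/17)$ and $\delta$ tends to about $-0.157$, so the unstable case does occur. The condition numbers of $X$ and $S$ are independent of $n$. By (F1), the Schur complement of the Nesterov–Todd direction [14] therefore has bounded condition number at this point with high probability, while the scaled AHO system has at least $c_\varepsilon N$ singular values below any fixed $\varepsilon$.

Thus the radius $\gamma$ at which $\mathcal N(\gamma)$ first meets the unstable region lies between $2\sqrt2/3\approx0.943$ and $12\sqrt2/17\approx0.998$. We have not determined its exact value, nor the behavior of (1) when $\delta\to0$.
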